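# One Phase or Frequency Record Generically Determines the State and Parameters of a Lossy Flux-Decay Power System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that one scalar measurement can determine an entire multimachine power system. We consider the third-order flux-decay model of $n\ge2$ machines with constant field voltages and mechanical powers, a connected network and a positive definite conductance matrix. The damping and flux-decay rates are assumed rationally independent, which holds for almost all their values. For almost every initial state, an exact and arbitrarily short record of the phase or frequency at any one bus or rotor then determines all angles, speeds, voltages, line parameters and machine parameters. The location of the meter need not be known. Uniqueness holds up to labels, units and angle conventions, and it is global among all lossy flux-decay models with at most $n$ machines. Under the same hypotheses, no nonconstant rational measurement satisfies an algebraic differential equation of order below $3n-1$. If the parameters are known, the active power of any one generator determines the state up to a common rotation. These results give an adaptive observer with finite-time convergence, which requires a nonconvex minimization.

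## 1. Introduction

Dynamic state estimation reconstructs the internal variables of the generators of a power system during a transient. Measurements are scarce and hard to synchronize, and network parameters are poorly known. It is therefore important to know how much information the task requires.

Bobtsov et al. (2020a) gave a globally convergent observer for the flux-decay model with lossy lines. It uses the rotor angle, the field voltage and the active and reactive power of *every* generator, and it assumes that all parameters are known. They left three questions open: when their excitation condition holds, how to cope with unsynchronized angle measurements, and how to treat uncertain line impedances. Ortega et al. (2021) use the same measurements. Later designs use phasor measurements to recover the state of the instrumented machine (Lorenz-Meyer et al., 2020; Bobtsov et al., 2020b, 2024). They need one measurement unit for each machine to be observed.

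Less is known when there are few sensors. The rank tests of Hermann and Krener (1977) and Diop and Fliess (1991) certify *local* observability of a given model; see Kandivalasa and Netto (2026) for power systems. Global identifiability can be tested by computer algebra, one model at a time (Hong et al., 2020). The theorems of Aeyels (1981) and Takens (1981) concern generic output functions, and so do not apply to a prescribed meter. The *size* of a network can be inferred from few nodes (Haehne et al., 2019; Tyloo and Delabays, 2021), but different linear networks can produce the same measurements (Gill and Li, 2026). Anantharaman et al. (2026) identify nonlinear networks that are acyclic and excited at every node.

Our main contribution is the proof that **a single phase or frequency record, taken anywhere, globally determines the full state and the full model**, up to labels, units and angle conventions (Proposition 2). This holds for every connected lossy network with constant inputs and rationally independent rates, for almost every initial state, among all lossy models with no more machines than the true one. For constant inputs and exact data, it addresses the three questions above together: the required excitation is supplied by almost every transient, there is nothing to synchronize, and the line parameters are recovered.

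The proof has two parts.

1. The system has no nontrivial invariant algebraic distribution and no invariant algebraic hypersurface. Hence a second model that imitates one generic trajectory must imitate almost all of them, including trajectories with very large speeds.
2. Along such trajectories the state undergoes a small jump whenever two connected machines pass through the same speed. The jump reveals the line between them. The losses prevent the second model from producing the same data with much larger voltages.

The first part adapts Poincaré's resonance argument for nonintegrability, and the second uses the classical analysis of passage through resonance; see Arnold et al. (2006) for both. Jaoui (2019) studies algebraic relations between trajectories of generic planar vector fields from a related viewpoint.

Section 2 states the model and the problem. Section 3 contains the results and their proofs. Section 4 shows by examples why several restrictions are needed, and Section 5 lists open questions.

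## 2. System Model and Problem Formulation

We consider the Kron-reduced flux-decay model

$$
\begin{aligned}
\dot\delta_i&=\omega_i,\qquad \dot\omega_i=-D_i\omega_i+P_i-d_iP_{ei},\\
\dot E_i&=-a_iE_i+b_i\sum_{k\ne i}Y_{ik}E_k\cos(\delta_{ik}+\alpha_{ik})+u_i,\\
P_{ei}&=G_{ii}E_i^2+E_i\sum_{k\ne i}Y_{ik}E_k\sin(\delta_{ik}+\alpha_{ik}),
\end{aligned}\tag{1}
$$

for $i=1,\dots,n$. Here $\delta_i$, $\omega_i$ and $E_i$ are the rotor angle, speed deviation and internal voltage. We write $\delta_{ik}:=\delta_i-\delta_k$ and $\omega_{ik}:=\omega_i-\omega_k$. The lines satisfy $Y_{ik}=Y_{ki}\ge0$ and $\alpha_{ik}=\alpha_{ki}$.

We call (1) a *lossy model* if $D_i,d_i,a_i,b_i,u_i$ are positive constants, the $P_i$ are real constants, and the conductance matrix $G$ is positive definite. This matrix has diagonal entries $G_{ii}$ and off-diagonal entries $Y_{ik}\sin\alpha_{ik}$. With $j=\sqrt{-1}$, $z_i:=e^{j\delta_i}$ and $v_i:=E_iz_i$, we have

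$$
\sum_iP_{ei}=v^*Gv\ \ge\ \lambda_{\min}(G)\,|E|^2. \tag{2}
$$

The state $x=(\delta,\omega,E)$ ranges over $\mathbb X:=\mathbb T^n\times\mathbb R^{2n}$, which contains the physical region $E>0$. The voltage equation is linear in $E$ with bounded coefficients, so all trajectories exist and are analytic for $t\in\mathbb R$.

**Assumption 1.** The true system $\Sigma$ is a lossy model with $n\ge2$. The graph of the lines with $Y_{ik}\neq0$ is connected. The numbers $a_1,\dots,a_n,D_1,\dots,D_n$ are linearly independent over $\mathbb Q$.

Let $R:=\mathbb C[z^{\pm1},\omega,E]$, let $K$ be its field of fractions, and let $r:=\sum_i\partial_{\delta_i}$. A *meter* is a real-valued nonconstant $h\in K$. It is *phase-sensitive* if $rh\ne0$. When we write $h(x(t))$, the denominator of $h$ is understood not to vanish identically along $x$.

Every bus voltage or line current is a phasor $V=\sum_kc_kv_k$ with constant coefficients $c\ne 0$. Hence nonconstant power flows and squared magnitudes are meters. The meters $\operatorname{Re}V$, $\tan\arg V$ and $\cos\delta_i$ are phase-sensitive. A *frequency record* is a record of $\frac{d}{dt}\arg V$ or of some $\omega_i$.

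Two pairs, each consisting of a model and a trajectory, are *equivalent* if they are related by a composition of the following changes of convention.

- **(E1)** Renumber the machines.
- **(E2)** Change one voltage base: for $\gamma>0$, multiply $E_i,u_i$ by $\gamma$ and $b_i$ by $\gamma^2$, and divide the $Y_{ik}$ by $\gamma$ and $G_{ii}$ by $\gamma^2$.
- **(E3)** Change the power base: multiply all $Y_{ik},G_{ii}$, and divide all $b_i,d_i$, by one positive number.
- **(E4)** Add a constant to all angles, or add $\pi$ to one $\delta_i$ and to all $\alpha_{ik}=\alpha_{ki}$, $k\neq i$.

**Problem Formulation.** Given $y(t)=h(x(t))$ on an interval, determine $\Sigma$ and $x(\cdot)$ up to equivalence.

## 3. Main Result

We first establish five lemmas and then state the three main propositions. Assumption 1 is in force throughout this section.

### 3.1 A decomposition of the dynamics

Put $g_i:=d_iG_{ii}>0$ and $\bar E_i:=u_i/a_i>0$. Introduce the coordinates $X_i:=E_i-\bar E_i$ and $\Omega_i:=\omega_i-\pi_i(X_i)$, where

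$$
\pi_i(X):=\frac{P_i-g_i\bar E_i^2}{D_i}-\frac{2g_i\bar E_i}{D_i-a_i}X-\frac{g_i}{D_i-2a_i}X^2 .
$$

With $\beta_{ik}:=b_iY_{ik}e^{j\alpha_{ik}}$ and $\chi_{ik}:=d_iY_{ik}e^{j\alpha_{ik}}$, system (1) becomes

$$
\begin{aligned}
\dot\delta_i&=\Omega_i+\pi_i(X_i),\\
\dot X_i&=-a_iX_i+\sum_{k\ne i}E_k\operatorname{Re}(\beta_{ik}e^{j\delta_{ik}}),\\
\dot\Omega_i&=-D_i\Omega_i-\sum_{k\ne i}E_k\big[E_i\operatorname{Im}(\chi_{ik}e^{j\delta_{ik}})+\pi_i'(X_i)\operatorname{Re}(\beta_{ik}e^{j\delta_{ik}})\big].
\end{aligned}\tag{3}
$$

Its vector field, viewed as a derivation, is $f=f_1+f_\pi+\mathcal D+F$, where

$$
f_1:=\sum_i\Omega_i\partial_{\delta_i},\quad f_\pi:=\sum_i\pi_i(X_i)\partial_{\delta_i},\quad \mathcal D:=-\sum_i\big(D_i\Omega_i\partial_{\Omega_i}+a_iX_i\partial_{X_i}\big).
$$

The coupling $F=\sum_{i\ne k}F_{ik}$ has zero mean in $\delta$. Writing $\partial_{E_l}=\partial_{X_l}-\pi_l'\partial_{\Omega_l}$, its Fourier components are

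$$
F_{ik}=\frac{z_i}{2z_k}\Big[\beta_{ik}E_k\partial_{E_i}+\bar\beta_{ki}E_i\partial_{E_k}+jE_iE_k\big(\chi_{ik}\partial_{\Omega_i}-\bar\chi_{ki}\partial_{\Omega_k}\big)\Big].
$$

The following fact is standard in differential algebra (Kolchin, 1973).

**Lemma 1.** *Let $\Bbbk$ be an algebraically closed field of characteristic zero, and let $\mu_1,\dots,\mu_N\in\Bbbk$ be linearly independent over $\mathbb Q$. Let $\partial=\sum\mu_iy_i\partial_{y_i}$ act on the algebraic closure of $\Bbbk(y)$.*

*(a) If $\partial g\in\Bbbk$, then $g\in\Bbbk$.*

*(b) If $p(\partial)g=0$ for a nonzero polynomial $p$ over $\Bbbk$, then $g$ is a linear combination of monomials $y^m$ with $m\in\mathbb Q^N$ and $p(m\cdot\mu)=0$.*

*Proof.* Suppose first that $g=A/B$ with coprime polynomials, and that $\partial g=\nu g+c$ with $\nu,c\in\Bbbk$. Then $B$ divides $\partial B$. So $B$ is an eigenvector of $\partial$, hence a monomial, and $g$ is a Laurent polynomial. Comparing coefficients proves (a) for rational $g$, and shows that rational eigenvectors are monomials.

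For algebraic $g$ in (a), taking the trace gives $\partial g=0$. Then $\partial$ annihilates the coefficients of the minimal polynomial of $g$, so $g\in\Bbbk$.

If $\partial g=\nu g$ and $g\neq0$, the norm of $g$ is a monomial. Thus $\nu=m\cdot\mu$ with $m$ rational, and $g/y^m\in\Bbbk$ by (a). Finally, $(\partial-m\cdot\mu)g=cy^m$ gives $\partial(g/y^m)=c$, so $c=0$. There are therefore no Jordan blocks, and (b) follows. ∎

We apply the lemma to $\mathcal D$ over $\mathbb C$, and to $f_1$ over the algebraic closure $\mathcal C$ of $\mathbb C(\Omega,X)$. Nonzero Fourier modes can be integrated directly, so part (a) has the following consequence.

> $(*)$ If $g$ is algebraic over $K$ and $f_1g$ is a trigonometric polynomial over $\mathcal C$, then $f_1g$ has zero mean and $g$ is a trigonometric polynomial.

### 3.2 Invariant distributions and hypersurfaces

**Lemma 2.** *Let $B\in\mathbb C$, and let $\mathcal N$ be a $K$-linear space of rational vector fields with $[f+Br,\mathcal N]\subset\mathcal N$. Then $\dim\mathcal N\le2$ or $\dim\mathcal N=3n$.*

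*Proof.* Let $0<q:=\dim\mathcal N<3n$. Represent $\mathcal N$ by a decomposable $q$-vector $\Xi$ whose coefficients in the frame $(\partial_\delta,\partial_\Omega,\partial_X)$ are coprime elements of $R$. Its Lie derivative satisfies $L_{f+Br}\Xi=\Lambda\Xi$ with $\Lambda\in R$.

*The leading term.* Write $\Xi=\Xi_p+\Xi_{p-1}+\cdots$ and $\Lambda=\Lambda_1+\Lambda_0$ according to the degree of the coefficients in $\Omega$. The Jacobian of (3) does not depend on $\Omega$, so $f_1\Xi_p=\Lambda_1\Xi_p$ coefficient by coefficient. The operator $f_1$ does not enlarge Newton polytopes in $z$. Hence $\Lambda_1$ is independent of $z$, and $\Xi_p=z^mH(\Omega,X)$ for a single $m$.

Dividing $\Xi$ by $z^m$, we may assume that $\Xi_p=H$ and that $\Lambda$ is independent of $\Omega$. With $\bar f:=f_1+f_\pi+\mathcal D$, the terms of degree $p$ give

$$
f_1\Xi_{p-1}+L_{\bar f}H+\sum_{i\ne k}\mathcal A_{ik}H=\Lambda H. \tag{4}
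$$

Here $\mathcal A_{ik}$ is the Lie derivative along $F_{ik}$, with the derivatives of the coefficients of $H$ with respect to $\Omega$ omitted.

The $3n$ vector fields

$$
T_l:=\partial_{\delta_l},\quad S_l:=\Omega_l(\partial_{\delta_l}-D_l\partial_{\Omega_l}),\quad C_l:=(\pi_l(X_l)-\pi_l(0))\partial_{\delta_l}-a_lX_l\partial_{X_l}
$$

commute with $\bar f$ and form a frame with monomial determinant. The coefficients $H_I$ of $H$ in this frame are Laurent polynomials in $(\Omega,X)$. The mean of (4) gives $\mathcal DH_I=\langle\Lambda\rangle H_I$, where $\langle\Lambda\rangle$ is the mean of $\Lambda$. Hence $\langle\Lambda\rangle$ is constant, and all $H_I$ are constant multiples of one monomial.

The Plücker relations are homogeneous, so $H$ is decomposable. It is therefore a monomial times $\xi_1\wedge\dots\wedge\xi_q$, where the $\xi_s$ span a complex space $\mathcal V$ of fields

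$$
\xi=\sum_l(t_lT_l+\sigma_lS_l+\gamma_lC_l)
$$

with constant coefficients. Let $\mathcal V^\perp\ne0$ be its annihilator among the forms that are constant on the frame. These forms are

$$
\Upsilon=\sum_l\Big[\tau_l\,d\delta_l+\Big(\frac{\tau_l}{D_l}+\frac{s_l}{\Omega_l}\Big)d\Omega_l+\Big(\tau_l\frac{\pi_l(X_l)-\pi_l(0)}{a_lX_l}+\frac{c_l}{X_l}\Big)dX_l\Big]
$$

with constants $\tau_l,s_l,c_l$.

*The resonance condition.* Fix a line $ik$. Take the Fourier mode $z_i/z_k$ of (4) and restrict it to $\Omega_i=\Omega_k$. The first two terms vanish, so $\Upsilon(\mathcal A_{ik}\xi)=0$ there, for all $\xi\in\mathcal V$ and $\Upsilon\in\mathcal V^\perp$.

Now $\Upsilon(\xi)\equiv0$, the coefficient of $dX_l$ depends only on $X_l$, and the other coefficients of $\Upsilon$ do not depend on $X$. Consequently $\Upsilon(\mathcal A_{ik}\xi)=-\xi^\flat\big(\Upsilon(F_{ik})\big)$, where $\xi^\flat$ is $\xi$ without its $\partial_\Omega$ components. On $\Omega_i=\Omega_k$ write $\Upsilon(F_{ik})=(z_i/z_k)Q$, where $Q$ is a Laurent polynomial in $X_i,X_k,\Omega_i$. We obtain

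$$
j\vartheta Q=(\gamma_ia_iX_i\partial_{X_i}+\gamma_ka_kX_k\partial_{X_k})Q,
$$

where

$$
\vartheta=t_i-t_k+(\sigma_i-\sigma_k)\Omega_i+\gamma_i(\pi_i(X_i)-\pi_i(0))-\gamma_k(\pi_k(X_k)-\pi_k(0)).
$$

If $Q\ne0$, comparing degrees in $X_i$ and $X_k$ gives $\gamma_i=\gamma_k=0$, and then $\vartheta=0$. Thus

$$
\gamma_i=\gamma_k=0,\qquad t_i=t_k,\qquad\sigma_i=\sigma_k. \tag{5}
$$

Suppose instead that $Q=0$. The pole at $X_i=0$ must vanish, so $c_i=0$. Setting $E_i=0$ then gives

$$
0=\Upsilon(\partial_{E_i})\big|_{E_i=0}=-\frac{2g_iu_i}{(D_i-a_i)(D_i-2a_i)}\frac{s_i}{\Omega_i}-\frac{g_i\bar E_i}{a_iD_i}\tau_i,
$$

so $s_i=\tau_i=0$.

*Propagation.* Let $\mathcal I\neq\emptyset$ be the set of $i$ for which some $\Upsilon\in\mathcal V^\perp$ has $(\tau_i,s_i,c_i)\ne0$. If $i\in\mathcal I$ and $ik$ is a line, then (5) holds for all $\xi\in\mathcal V$. In particular $dX_k/X_k\in\mathcal V^\perp$, so $k\in\mathcal I$. By connectivity, (5) holds on every line. Hence $\mathcal V$ lies in the span of $\sum T_l$ and $\sum S_l$, and $q\le2$. ∎

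**Lemma 3.**

*(a) If $h\in K$ and $(f+Br)h=\mu h$ with $B,\mu\in\mathbb C$, then $h$ is constant.*

*(b) If $0\neq\Phi\in R$ divides $f\Phi$, then $\Phi$ is a unit of $R$.*

*(c) For nonconstant $h\in K$, the field $\mathbb C(h,fh,f^2h,\dots)$ has transcendence degree $3n$ if $rh\ne0$, and $3n-1$ if $rh=0$.*

*Proof.* (a) Otherwise $\ker dh$ is invariant and has dimension $3n-1$, contrary to Lemma 2.

(b) Let $f\Phi=\Lambda\Phi$. The derivation of (4) applies with $\Xi=\Phi$, and shows that $H$ is a monomial and $\langle\Lambda\rangle$ is constant. For a line $ik$, the mode $z_i/z_k$ shows that $\mathcal A_{ik}H/H$ is polynomial in $X$. Hence $H$ contains neither $X_i$ nor $X_k$, and so it is a monomial in $\Omega$ alone.

The mode $m\ne0$ of (4) now says that $m\cdot\Omega$ divides $\Lambda^{[m]}(X)H$, where $\Lambda^{[m]}$ is the corresponding Fourier coefficient. Since $f$ preserves total degree in $z$, only modes with $\sum m_i=0$ occur in $\Lambda$. For these, $m\cdot\Omega$ does not divide a monomial, so $\Lambda^{[m]}=0$. Thus $\Lambda$ is constant and (a) applies.

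(c) Let $\mathcal N$ be the space of fields that annihilate all $f^sh$. It is invariant, and the transcendence degree equals $3n-\dim\mathcal N$. Lemma 2 gives $\dim\mathcal N\le2$. The space $\mathcal N+Kf+Kr$ is also invariant and has dimension at most $4<3n$. Hence $\mathcal N\subset Kf+Kr$.

By (a), $f\notin\mathcal N$, so $\dim\mathcal N\le1$. If $\mathcal N$ were spanned by $f+Br$ with $B\in K$, invariance would give $fB=0$. Then $B$ would be constant and $(f+Br)h=0$, contrary to (a). So $\mathcal N\subset Kr$, with equality exactly when $rh=0$. ∎

### 3.3 A zero–one law

Call a trajectory *generic* if no nonzero element of $R$ vanishes identically along it. We use the basic properties of semialgebraic sets from Bochnak et al. (1998), with $\cos\delta_i$ and $\sin\delta_i$ as coordinates.

**Lemma 4.**

*(a) The trajectory through almost every point of $\mathbb X$ is generic.*

*(b) If a semialgebraic set is invariant under the flow for all $t\in\mathbb R$, then either it or its complement has dimension at most $3n-2$.*

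*Proof.* (a) By Lemma 3(a), the constants of $f$ in $K$ are $\mathbb C$. The Wronskian of any finite set of distinct monomials is therefore a nonzero element of $R$. A nongeneric trajectory starts in the zero set of one of these countably many Wronskians.

(b) The boundary of the set is semialgebraic and invariant, so its vanishing ideal $I\subset R$ satisfies $fI\subset I$. Suppose that the boundary has dimension $3n-1$. Then $I$ has a minimal prime $(\Phi)$ with $\Phi$ irreducible, and $\Phi\Psi\in I$ for some $\Psi$ not divisible by $\Phi$. From $f(\Phi\Psi)\in(\Phi)$ we get $\Phi\mid f\Phi$, contrary to Lemma 3(b).

The boundary thus has codimension at least two and does not disconnect $\mathbb X$. Its complement lies entirely inside or entirely outside the set. ∎

### 3.4 Rigidity of algebraically related trajectories

Along a generic trajectory we identify $K$ with a field of functions of time. Hats denote the variables and parameters of a second model, which need not satisfy Assumption 1.

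**Lemma 5.** *Let $x$ be a generic trajectory of $\Sigma$. Let $\hat x$ be a trajectory of a lossy model $\hat\Sigma$ with $n$ machines, and let $\hat K:=\mathbb C(\hat z(t),\hat\omega(t),\hat E(t))$. If each of $K$ and $\hat K$ is algebraic over the other, then $(\hat\Sigma,\hat x)$ is equivalent to $(\Sigma,x)$.*

*Proof.* **Step 1: expansions at large speeds.** Let $W\subset\mathbb X\times\mathbb X$ be the real Zariski closure of the curve $(x(t),\hat x(t))$. It is irreducible and invariant under the product flow. Its complexified function field $L=K\hat K$ is finite over $K$.

The projection of $W$ to the first factor is semialgebraic, invariant and Zariski dense. By Lemma 4(b), it contains the complement of a proper algebraic set. Choose a real primitive element of $L$ over $K$. There is then a real nonzero $\Delta\in R$ such that, over $\{\Delta\neq0\}$:

- the minimal polynomial of this element has finite coefficients and simple roots;
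- its real roots correspond to the points of $W$;
- at least one root is real.

For $p=(\delta,\Omega,X)$ and large $\lambda$, set

$$
p^\lambda:=(\delta,\ \lambda\Omega,\ \lambda^{1/5}X).
$$

Let $U$ be the open set of full measure on which the leading coefficient of $\Delta(p^\lambda)$ is nonzero.

We use Puiseux's theorem with parameters (see Parusiński and Rond, 2012). It states that if a monic polynomial has holomorphic coefficients near $(p_0,0)$, apart from poles on $\varepsilon=0$, and has simple roots for $\varepsilon\ne0$, then its roots are convergent Laurent series in a root of $\varepsilon$, with coefficients holomorphic in $p$.

Take $\varepsilon=\lambda^{-1/5}$. Near each point of $U$, the points of $W$ over $p^\lambda$ are given by finitely many real series, and by at least one. We call these series *branches*. On a branch, each $y\in L$ has an expansion $\sum_ty_t\lambda^t$ in decreasing rational powers. The coefficient $y_t$ is algebraic over $K$. It is homogeneous of degree $t$ when $\Omega$ has degree $1$ and $X$ has degree $1/5$.

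Derivations extend uniquely to algebraic extensions, so $d/dt$ acts on these series as $f$. The operator $f_1$ raises degrees by $1$, the operator $f_\pi$ raises them by at most $2/5$, and $\mathcal D$ and $F$ do not raise them. We need two rules.

*Averaging rule.* Let $\mu\in\mathbb C$. Suppose that $y=O(\lambda^{s+1})$ and $(f+\mu)y=\Gamma+O(\lambda^s)$, where $\Gamma=O(\lambda^{s+1})$ has coefficients in $\mathcal C$. Then

$$
y_t\in\mathcal C\quad\text{and}\quad(\mathcal D+\mu)y_t=\Gamma_t\qquad\text{for all }t>s. \tag{6}
$$

Indeed, for $t>s$ the equation of degree $t+1$ expresses $f_1y_t$ through $\delta$-derivatives of higher coefficients. Downward induction gives $y_t\in\mathcal C$. In a second downward induction, the equation of degree $t$ expresses $f_1y_{t-1}$ as $\Gamma_t-(\mathcal D+\mu)y_t$ plus a trigonometric polynomial of zero mean. By $(*)$, the identity in (6) holds and $y_{t-1}$ is a trigonometric polynomial, so the induction continues.

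*Transport rule.* Suppose that a polynomial function on $W$ is $O(\lambda^s)$ on every branch. Fix a time $t$ and a bounded set of points $p$, and start the product flow at any point of $W$ over $p^\lambda$. Then the same estimate holds at time $t$ *for most $p$*. This means that, for each $\epsilon>0$, it holds with a uniform constant for large $\lambda$ outside a set of measure $\epsilon$, which may depend on $\lambda$.

Indeed, in the scaled coordinates the time-$t$ map sends the bounded set into a fixed bounded set. Its Jacobian is the constant $e^{-t\sum(a_i+D_i)}$. So all but measure $\epsilon$ of the points land in a fixed compact subset of $U$, where the estimate is uniform.

**Step 2: the losses bound the voltages.** Since $\hat\omega_k=f\hat z_k/(j\hat z_k)$, we have $\hat\omega=O(\lambda)$ on every branch.

Consider any trajectory of $\hat\Sigma$ with $\rho:=|\hat E(0)|\ge1$. On a short interval $[0,\tau]$, depending only on $\hat\Sigma$, we have $\rho/2\le|\hat E|\le2\rho$ and $|\hat\omega|\le|\hat\omega(0)|+C\rho^2\tau$. By (2),

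$$
\frac d{dt}\sum_k\frac{\hat\omega_k}{\hat d_k}\le-\lambda_{\min}(\hat G)\frac{\rho^2}4+C(1+|\hat\omega|).
$$

For a sufficiently small fixed $\tau$, integration gives

$$
\rho^2\le C'\big(1+|\hat\omega(0)|+|\hat\omega(\tau)|\big).
$$

By the transport rule, the right side is $O(\lambda)$ for most $p$. Hence $\hat E=O(\lambda^{1/2})$ on every branch.

**Step 3: the leading speeds are independent.** Fix a branch. Let $w_k$ be the coefficient of $\lambda$ in $\hat\omega_k$, and let $\zeta_k\ne0$ be the coefficient of $\lambda^0$ in $\hat z_k$. Step 2 gives $f\hat\omega_k=O(\lambda)$, so $w_k\in\mathcal C$. Also $f_1\zeta_k=jw_k\zeta_k$. By Lemma 1,

$$
w_k=m_k\cdot\Omega,\qquad\zeta_k\in\mathcal C\,z^{m_k},\qquad m_k\in\mathbb Q^n.
$$

We claim that the $m_k$ are linearly independent. Give $\hat\omega$ weight $2$ and $\hat E$ weight $1$. A polynomial in $(\hat z^{\pm1},\hat\omega,\hat E)$ of weight $w$ is then $O(\lambda^{w/2})$. The vector field of $\hat\Sigma$ is $\hat\omega\cdot\partial_{\hat\delta}$ plus an operator that does not raise the weight.

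Let $Q\neq0$ be such a polynomial, with $M$ Fourier modes. The product of the operators $\frac d{dt}-j\nu\cdot\hat\omega$ over these modes $\nu$ raises its weight by at most $2M-2$. Repeating this construction $N$ times gives a product of $M'$ such factors that raises the weight of $Q$ by at most $2M'-2N$. For large $N$, the leading coefficient $Q^\circ$ of the series of $Q$ must therefore satisfy

$$
\prod_\nu(f_1-j\nu\cdot w)\,Q^\circ=0 .
$$

By Lemma 1, $Q^\circ$ is algebraic over $\mathcal C(z^{m_1},\dots,z^{m_n})$. Each $z_i$ satisfies a nontrivial equation with such polynomials $Q$ as coefficients. Its leading part shows that $z_i$ is algebraic over the same field. This proves the claim. In particular, every $\hat\omega_{kl}$ with $k\ne l$ has degree exactly $1$.

**Step 4: matching the machines.** Define

$$
\begin{aligned}
\hat X_k^\sharp&:=\hat E_k-\frac{\hat u_k}{\hat a_k}-\hat b_k\sum_{l\ne k}\hat Y_{kl}\hat E_l\frac{\sin(\hat\delta_{kl}+\hat\alpha_{kl})}{\hat\omega_{kl}},\\
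\hat\omega_k^\sharp&:=\hat\omega_k-\hat d_k\sum_{l\ne k}\hat Y_{kl}\hat E_k\hat E_l\frac{\cos(\hat\delta_{kl}+\hat\alpha_{kl})}{\hat\omega_{kl}},
\end{aligned}
$$

and define $X_k^\sharp,\omega_k^\sharp$ likewise for $\Sigma$. If $\hat E=O(\lambda^e)$ with $0\le e\le1/2$, the two sums are $O(\lambda^{e-1})$ and $O(\lambda^{2e-1})$. Differentiation gives

$$
(f+\hat a_k)\hat X_k^\sharp=O(\lambda^{e-1}),\qquad(f+\hat D_k)\hat\omega_k^\sharp=\hat P_k-\hat g_k\hat E_k^2+O(\lambda^{2e-1}). \tag{7}
$$

Take $e=1/2$. By (6) and Lemma 1,

$$
\hat E_k=\hat u_k/\hat a_k+\mathcal X_k+O(\lambda^{-1/2}),
$$

where $\mathcal X_k$ is zero or a multiple of one monomial, and $\mathcal D\mathcal X_k=-\hat a_k\mathcal X_k$. By (6) again, the part $\mathcal W_k$ of $\hat\omega_k$ of positive degree has coefficients in $\mathcal C$ and satisfies

$$
(\mathcal D+\hat D_k)\mathcal W_k=-\hat g_k\big[2(\hat u_k/\hat a_k)\mathcal X_k+\mathcal X_k^2\big]_+ . \tag{8}
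$$

Here $[\cdot]_+$ keeps the terms of positive degree.

Choose an integer $q>0$ with $qm_k\in\mathbb Z^n$, and put $Z:=\hat z_k^{\,q}z^{-qm_k}$. Its leading coefficient $Z_0$ lies in $\mathcal C$. The series $\log(Z/Z_0)$ has negative degree, and

$$
f\log(Z/Z_0)=jq(\hat\omega_k-m_k\cdot\omega)+O(1).
$$

Rule (6) with $s=0$ gives $\hat\omega_k-m_k\cdot\omega=O(1)$. That is,

$$
\mathcal W_k=\sum_im_{ki}\big(\Omega_i+\pi_i(X_i)-\pi_i(0)\big).
$$

Each $i$ with $m_{ki}\ne0$ contributes eigenvectors of $-\mathcal D$ with eigenvalues $D_i,a_i,2a_i$. These $3n$ numbers are distinct, while (8) allows only $\hat D_k,\hat a_k,2\hat a_k$. Hence $m_k$ has exactly one nonzero entry $c_k$. By Step 3, we can renumber $\hat\Sigma$ so that this is the $k$-th entry.

Rational independence gives $\hat a_k=a_k$ and $\hat D_k=D_k$. Equation (8) then gives $\mathcal X_k=\gamma_kX_k$, with $\hat u_k=\gamma_ku_k$ and $\hat g_k\gamma_k^2=c_kg_k$. So $\gamma_k,c_k>0$. These numbers and the renumbering depend only on the two models, and not on the branch. Using (E2), we make $\gamma_k=1$.

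Now (7) holds with $e=1/5$, and (6) gives $\hat E_k=E_k+O(\lambda^{-4/5})$. It follows that

$$
(f+D_k)(\hat\omega_k^\sharp-c_k\omega_k^\sharp)=\hat P_k-c_kP_k+O(\lambda^{-3/5}).
$$

The difference on the left is $O(1)$, and the kernel of $\mathcal D+D_k$ is spanned by $\Omega_k$. By (6), $\hat\omega_k-c_k\omega_k=\kappa_k+O(\lambda^{-3/5})$, where $\kappa_k:=(\hat P_k-c_kP_k)/D_k$.

Applying (6) to $Z$ gives $\mathcal DZ_0=jq\kappa_kZ_0$. The eigenvalues of $\mathcal D$ are real, so $\kappa_k=0$ and $Z_0$ is constant. Thus $\hat\pi_k=c_k\pi_k$, and on every branch

$$
\hat X_k=X_k+O(\lambda^{-4/5}),\quad\hat\Omega_k=c_k\Omega_k+O(\lambda^{-3/5}),\quad\hat\delta_k=c_k\delta_k+\theta_k+o(1). \tag{9}
$$

Here the angles are lifted continuously to $\mathbb R$, and the constants $\theta_k$ may depend on the branch.

**Step 5: matching the lines.** For $p=(\delta,\Omega,X)$, put

$$
\psi_{ik}(t):=\Omega_ie^{-D_it}-\Omega_ke^{-D_kt},\qquad\hat\psi_{ik}(t):=c_i\Omega_ie^{-D_it}-c_k\Omega_ke^{-D_kt}.
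$$

Choose $p\in U$ with all $X_i>0$, and with positive $\Omega_i$ ordered in the same way as the $D_i$. Each $\psi_{ik}$ has one zero $t_{ik}>0$, and each $\hat\psi_{ik}$ has one real zero. All these zeros are simple, and the two zeros of a pair coincide exactly when $c_i=c_k$. After perturbing $p$, zeros belonging to different unordered pairs are distinct.

Fix a small box around $p$, one branch over it, and $T>\max t_{ik}$. Follow the product flow on $[0,T]$ from this branch. By (1), $E,\dot E,\hat E,\dot{\hat E}$ are $O(\lambda^{1/5})$. Moreover, $\dot\delta_{ik}/\lambda\to\psi_{ik}$ and $\dot{\hat\delta}_{ik}/\lambda\to\hat\psi_{ik}$ in $C^1$, uniformly over the box.

We use the following form of stationary phase. Suppose that $\dot\vartheta/\lambda\to\psi$ in $C^1$ on a compact interval, that $\psi$ has only simple zeros, and that the amplitude $A$ is bounded in $C^1$. Then $\int Ae^{j\vartheta}dt=O(\lambda^{-1/2})$ on all subintervals. The integral is $O(\lambda^{-1})$ if $\psi$ has no zero. If $\psi$ has a single interior zero $t_0$, and $t^*\to t_0$ with $\dot\vartheta(t^*)=O(1)$, then

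$$
\int Ae^{j\vartheta}dt=\sqrt{\frac{2\pi}{\lambda|\dot\psi(t_0)|}}\,\Big(A(t^*)e^{j(\vartheta(t^*)\pm\pi/4)}+o(1)\Big), \tag{10}
$$

with the sign of $\dot\psi(t_0)$. To verify this, integrate by parts outside $|t-t^*|\le N\lambda^{-1/2}$, rescale to a Fresnel integral inside, and let first $\lambda$ and then $N$ tend to infinity.

Applied to (3), the first bound gives

$$
X_i(t)=X_i(0)e^{-a_it}+O(\lambda^{-3/10}),\qquad\Omega_i(t)=\Omega_i(0)e^{-D_it}+O(\lambda^{-1/10}),
$$

and the same holds with hats. Put $\bar\omega_i(t):=\Omega_i(0)e^{-D_it}+\pi_i(X_i(0)e^{-a_it})$, which does not depend on $\delta(0)$. Using (9), we get $\omega_i=\bar\omega_i+o(1)$ and $\hat\omega_i=c_i\bar\omega_i+o(1)$. Therefore

$$
\delta_i(t)=\delta_i(0)+\int_0^t\bar\omega_i+o(1),\qquad\hat\delta_i(t)=c_i\delta_i(t)+\theta_i+o(1). \tag{11}
$$

Fix $i\ne k$ and a short interval around $t_{ik}$ that contains none of the other crossing times. By the transport rule, the first two estimates in (9) hold at both ends of this interval for most $p$.

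Let $t^*$ be the zero of $\bar\omega_i-\bar\omega_k$ in the interval, and put $\varphi:=\delta_{ik}(t^*)\pm\pi/4$. Compute the increments of $e^{a_it}X_i$ and $e^{D_it}\Omega_i$ from (3) and (10), and do the same with hats. Their leading terms have sizes $\lambda^{-3/10}$ and $\lambda^{-1/10}$, which exceed the errors in (9). The leading terms must therefore agree, with the factor $c_i$ in the case of $\Omega_i$.

If $c_i\ne c_k$, the second model has no stationary point in the interval, and we obtain

$$
\operatorname{Re}(\beta_{ik}e^{j\varphi})=o(1). \tag{12}
$$

If $c_i=c_k=c$, put $\hat\varphi:=c\varphi+\theta_i-\theta_k\pm(1-c)\pi/4$. We obtain

$$
\begin{aligned}
\operatorname{Re}(\hat\beta_{ik}e^{j\hat\varphi})&=c^{1/2}\operatorname{Re}(\beta_{ik}e^{j\varphi})+o(1),\\
\operatorname{Im}(\hat\chi_{ik}e^{j\hat\varphi})&=c^{3/2}\operatorname{Im}(\chi_{ik}e^{j\varphi})+o(1).
\end{aligned}\tag{13}
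$$

The first relation was used to cancel the terms containing $\pi_i'$ in the second.

By (11), $\varphi$ equals $\delta_{ik}(0)$ plus a quantity independent of $\delta(0)$, up to $o(1)$. A nonzero periodic analytic function of $\varphi$ cannot be $o(1)$ for most $p$. Since $c$ is rational, (12) and (13) thus hold identically in $\varphi$, without error terms.

On a line, $\beta_{ik}\ne0$. So (12) is impossible, and (13) forces $c=1$. By connectivity, all $c_k$ equal $1$. For all $i\ne k$, (13) now gives

$$
\hat\beta_{ik}e^{j(\theta_i-\theta_k)}=\beta_{ik},\qquad\hat\chi_{ik}e^{j(\theta_i-\theta_k)}=\chi_{ik}.
$$

The two models thus have the same lines. Symmetry of $\alpha$ and $\hat\alpha$ gives $\theta_i-\theta_k\in\pi\mathbb Z$ on each line. Also $\hat d_i/d_i=Y_{ik}/\hat Y_{ik}=\hat d_k/d_k$. By connectivity, (E3) and (E4) reduce us to $\theta=0$ and $\hat d=d$. Then all parameters agree, that is, $\hat\Sigma=\Sigma$.

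**Step 6: matching the states.** On the branch of Step 5, all components of $\hat x-x$, in the coordinates $(\delta,\omega,E)$, have negative degree. Suppose that they are not all zero, and let $s<0$ be their largest degree.

The correction terms and the remainders in (7) are now the same rational functions of the state for both trajectories. Together with their first derivatives, they are $O(\lambda^{-4/5})$ for $X^\sharp$ and $O(\lambda^{-3/5})$ for $\omega^\sharp$. Hence

$$
(f+a_k)(\hat X_k^\sharp-X_k^\sharp)=O(\lambda^{s-4/5}).
$$

The kernels of $\mathcal D+a_k$, $\mathcal D+D_k$ and $\mathcal D$ are spanned by $X_k$, $\Omega_k$ and $1$. None of these has negative degree, so (6) gives $\hat E-E=O(\lambda^{s-4/5})$.

Next, $(f+D_k)(\hat\omega_k^\sharp-\omega_k^\sharp)=O(\lambda^{s-3/5})$, and (6) gives $\hat\omega-\omega=O(\lambda^{s-3/5})$. Finally, $f(\hat\delta-\delta)=\hat\omega-\omega$, and (6) gives $\hat\delta-\delta=O(\lambda^{s-3/5})$. This contradicts the definition of $s$.

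Thus $\hat x=x$ on the branch. A branch is an embedding of the field $L$, so $\hat x(t)=x(t)$ for all $t$. ∎

### 3.5 Identifiability and the proposed observer

Let $\mathcal Z\subset\mathbb X$ be the set of initial states of nongeneric trajectories. It has measure zero by Lemma 4, and it does not depend on the meter. The first result holds for every meter.

**Proposition 1.** *Let $\Sigma$ verify Assumption 1, let $x(0)\notin\mathcal Z$, and let $h$ be any meter. Then $y=h(x(t))$ satisfies no nontrivial polynomial differential equation with constant coefficients of order below $3n-1$. Up to a common rotation of the angles, only finitely many trajectories of $\Sigma$ give the record $y$ with this meter.*

*Proof.* An equation of order $N$ would bound the transcendence degree of $\mathbb C(y,\dot y,\dots)$ by $N$. The first claim therefore follows from Lemma 3(c).

By the same lemma, each of $z_i/z_1$, $\omega_i$ and $E_i$ satisfies a nontrivial polynomial equation whose coefficients are polynomials in $h,fh,\dots$. These identities hold along every trajectory with record $y$, and their coefficients are then the same functions of time, not all zero. Each equation has finitely many analytic solutions. ∎

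The next proposition is the main result.

**Proposition 2.** *Let $\Sigma$ verify Assumption 1, and let $x(0)\notin\mathcal Z$. Let $\hat x$ be any trajectory of any lossy model $\hat\Sigma$ with $\hat n\le n$ machines. Suppose that one of the following holds on some open time interval.*

*(i) $\hat h(\hat x(t))=h(x(t))$, where $h$ is a phase-sensitive meter of $\Sigma$ and $\hat h$ is any meter of $\hat\Sigma$.*

*(ii) Some frequency record of $\hat x$ equals some frequency record of $x$.*

*(iii) $\hat\Sigma=\Sigma$ and $P_{ei}(\hat x(t))=P_{ei}(x(t))$ for one index $i$.*

*Then $\hat n=n$, and $(\hat\Sigma,\hat x)$ is equivalent to $(\Sigma,x)$. In case (i) the equivalence takes $\hat h$ to $h$. If $\hat\Sigma=\Sigma$, the trajectories differ only by a common rotation of the angles.*

*Proof.* (i) By analyticity the records agree for all time. By Lemma 3(c), the record and its derivatives generate a subfield of $K\cap\hat K$ of transcendence degree $3n$. The transcendence degree of $\hat K$ is at most $3\hat n$. Hence $\hat n=n$, and both fields are algebraic over this subfield. Lemma 5 gives the equivalence. After applying it, $\hat h-h$ vanishes along a generic trajectory, so $\hat h=h$.

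(ii) The two phases differ by a constant, which we remove by rotating $\hat x$. The tangents of the phases are phase-sensitive meters, so (i) applies.

(iii) As in the proof of Proposition 1, $\hat\omega_i$ is algebraic over $K$. The difference $\eta:=\hat\omega_i-\omega_i$ satisfies $\dot\eta=-D_i\eta$. If $\eta\neq0$, its norm in $K$ is an eigenvector of $f$ with a nonzero eigenvalue, contrary to Lemma 3(a). So (ii) holds.

Finally, consider an equivalence of $\Sigma$ with itself. It fixes the labels because the $D_i$ are distinct. It fixes the bases because it preserves the $u_i$ and $d_i$. By connectivity, it shifts all angles equally. ∎

We now turn this result into an observer. As in the parameter estimation based approach of Ortega et al. (2015), the initial state is treated as an unknown constant.

Let $\Theta$ collect the initial state, the parameters of an $n$-machine lossy model, and the coefficients of a polynomial meter of bounded degree, such as $\operatorname{Re}V$. Parametrize the lines by $Y_{ik}\cos\alpha_{ik}$ and $Y_{ik}\sin\alpha_{ik}$. Write $x(t;\Theta)$ and $y(t;\Theta)$ for the resulting trajectory and record.

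**Proposition 3.** *Suppose that the true value $\Theta_0$ has a model verifying Assumption 1, an initial state outside $\mathcal Z$, and a phase-sensitive polynomial meter. Let $\mathcal K$ be any compact set of values of $\Theta$ containing $\Theta_0$, and fix $t_c>0$. Given $y_m=y(\cdot;\Theta_0)+w$ with noise $w\in\mathcal L_2[0,t_c]$, define*

$$
\hat\Theta\in\arg\min_{\Theta\in\mathcal K}\int_0^{t_c}\big(y_m(t)-y(t;\Theta)\big)^2dt,\qquad\hat x(t):=x(t;\hat\Theta),\quad t\ge t_c.
$$

*There are $C,\varrho>0$, independent of $w$, such that the distance from $\hat\Theta$ to the set of values equivalent to $\Theta_0$ is at most $C\|w\|_2^{\varrho}$. In particular, if $w=0$, the estimates of the state and parameters are exact, up to equivalence, for all $t\ge t_c$.*

*Proof.* The function $J(\Theta):=\|y(\cdot;\Theta)-y(\cdot;\Theta_0)\|_2^2$ is real analytic. By Proposition 2, its zero set consists of the values equivalent to $\Theta_0$. Łojasiewicz's inequality bounds the distance to the zero set of an analytic function, on a compact set, by a constant times a positive power of its modulus (Bierstone and Milman, 1988). Optimality gives $J(\hat\Theta)^{1/2}\le2\|w\|_2$, and the claim follows. ∎

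Two remarks complete these results.

**(R1)** The exceptional set is small in a stronger sense. Fix $h$ and a bound on the degrees of the numerator and denominator of $\hat h$. A polynomial vanishes along a trajectory exactly when all its Lie derivatives vanish initially. By Hilbert's basis theorem finitely many suffice, uniformly in the parameters. So the initial states that admit a nonequivalent competitor in case (i) form a semialgebraic set. This set is invariant and has measure zero. By Lemma 4(b), it has codimension at least two.

Having codimension at least two is itself a semialgebraic condition on the rates $(a,D)$. For fixed remaining parameters, this conclusion therefore holds for all positive rates outside a proper algebraic set.

**(R2)** The observer is global in the sense that $\mathcal K$ can be arbitrarily large. However, the minimization is nonconvex, and we have no useful bounds on $C$ or $\varrho$. The noise estimate concerns $\hat\Theta$, and hence the state on bounded time intervals only.

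## 4. Examples

The following examples are analytical; we report no simulations.

**Steady state.** Along a synchronous steady state, every frequency record is constant. A single machine with a suitable $P_1$ reproduces it. Hence some initial states must be excluded.

**Additional machines.** Replace machine $k$ by two copies in the same state, with no line between them. In each copy, halve $G_{kk}$ and all $Y_{kl}$, and double $b_k$ and $d_k$. The new model is lossy, and all trajectories of the original machines are unchanged. Hence the restriction $\hat n\le n$ cannot be removed. Proposition 2 identifies $n$ as the smallest number of machines consistent with the record.

**Disconnected networks.** A rotor speed carries no information about a machine in another component. Hence connectivity is necessary.

**Linearized models.** After removing the common angle, the linearization at a steady state has order $3n-1$. A scalar free response of it, including its offset, is described by $6n-1$ numbers. A complete network has $n(n-1)$ line parameters, which is more when $n\ge7$. The information used in Proposition 2 must then come in part from the nonlinear terms.

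## 5. Concluding Remarks and Future Research

We considered connected lossy flux-decay systems with constant inputs and rationally independent rates. For almost every transient, one exact phase or frequency record determines the state and the model up to conventions, among all lossy models of no greater size. The losses are used at two points of the proof. The self-conductances exclude invariant distributions, and the total dissipation bounds the voltages of any competing model.

The following questions remain open.

- For general meters that are not phase-sensitive, such as a squared voltage magnitude, we proved only that finitely many states of a known model fit the record. Step 2 of Lemma 5 needs control of the common speed, which these meters do not directly provide.
- Voltage regulators, governors and time-varying loads are not covered.
- The sensitivity to noise, its improvement with additional meters, and the existence of an efficient estimator are unknown.
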